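# Semi-Infinite Programming: Stability without Uniqueness and EMFCQ

Claude

*Autonomous unpublished manuscript*

Strongly stable stationary points of semi-infinite programming problems are known to satisfy the extended Mangasarian-Fromovitz constraint qualification (EMFCQ). We ask what happens when uniqueness is given up. A stationary point is called stable if every $C^1$-close problem has some stationary point nearby. For a problem with $n$ variables and $m$ equations we prove that an isolated stationary point satisfies EMFCQ if it is stable after $k\ge n-m-1$ free variables $w$ have been adjoined and $\|w\|^2$ has been added to the objective function. The number $n-m-1$ is best possible. If the isolated stationary point is a local minimizer, the data are analytic and the index set is subanalytic, then stability itself is equivalent to EMFCQ. Finally, we consider isolated Fritz-John points which violate EMFCQ but have independent equality gradients. Such a point persists as a Fritz-John point for every $k$ if and only if the punctured feasible set cannot be retracted locally onto the lower level sets.

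*Keywords:* Semi-infinite programming, stable stationary point, Fritz-John point, extended Mangasarian-Fromovitz constraint qualification, retraction

*Mathematics Subject Classification:* 90C34, 90C31

## 1. Introduction

The object of this paper is the semi-infinite programming problem

$$P=SIP(f,H,G)\qquad\text{minimize } f(x)\text{ subject to } x\in M,\tag{1}$$

with the feasible set

$$M=\{x\in\mathbb R^n\mid h_i(x)=0,\ i\in I,\ G(x,y)\ge0,\ y\in Y\}.$$

Here $I=\{1,\dots,m\}$, $H=(h_1,\dots,h_m)$, and $Y$ is a nonempty compact subset of a Euclidean space. The functions $f$ and $h_i$ are continuously differentiable, and $G$ and $D_xG$ are continuous on $\mathbb R^n\times Y$. Finite sets $Y$ are admitted, so ordinary nonlinear programs are included.

Kojima [12] called a stationary point of a finite problem strongly stable if every $C^2$-close problem has a stationary point nearby and this point is locally unique. He characterized this property under the Mangasarian-Fromovitz constraint qualification (MFCQ), and Rückmann [14] treated semi-infinite problems under its extended version EMFCQ. Günzel and Jongen [8] showed that strong stability implies MFCQ. The corresponding theorem for (1) is due to Dorsch, Günzel, Guerra-Vázquez and Rückmann [1]. Its proof depends on uniqueness: a Fritz-John point which is not stationary is turned into a second stationary point.

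Uniqueness is often more than one needs. If the data are inexact, or if $Y$ is replaced by a grid, the first concern is whether any stationary point remains near the given one. The classical sufficient conditions for this assume MFCQ [12, 13]. It is not evident that they have to. The well-known equivalents of (E)MFCQ concern other properties, such as bounded multiplier sets [4] or the topological stability of the feasible set [10]. Moreover, if only the objective function varies, weaker conditions guarantee multipliers at minimizers [5].

This leaves two questions. Does the persistent *existence* of stationary points force EMFCQ? And which points violating EMFCQ persist if Fritz-John points are accepted as solutions?

For $C^2$-perturbations the first question has a negative answer (Example 3.7). We therefore measure perturbations by values and first derivatives in $x$, which are the quantities appearing in the stationarity condition and in EMFCQ. The answer then depends on how many auxiliary variables the problem contains. Call $\bar x$ *$k$-stable* if $(\bar x,0)$ persists as a stationary point for the equivalent problem of minimizing $f(x)+\|w\|^2$ on $M\times\mathbb R^k$. We prove the following.

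- An isolated stationary point which is $k$-stable for some $k\ge n-m-1$ satisfies EMFCQ (Theorem 3.3). This is false for every smaller $k$ (Theorem 3.5).
- For isolated stationary points, $k=0$ suffices if the active gradients form a convex set (Corollary 3.4). It also suffices at local minimizers of problems with analytic data and subanalytic $Y$, where stability is equivalent to EMFCQ (Theorem 3.6).
- An isolated Fritz-John point which violates EMFCQ and has independent equality gradients persists as a Fritz-John point for all $k$ if and only if a certain retraction does not exist (Theorem 3.8). This criterion involves only $f$ and the set $M$.

The idea of testing stability on equivalent formulations comes from game theory, see Kohlberg and Mertens [11] and Govindan and Wilson [6]. The sufficiency of our criterion is an argument of Ważewski's type [15]. Its necessity requires an explicit construction.

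Section 2 collects definitions and auxiliary facts. All new theorems are stated and proved in Section 3.

## 2. Definitions and basic results

By a *problem* we always mean one of the form (1). Gradients are row vectors, and $B_r$ is the open Euclidean ball of radius $r$ about the origin. For a compact set $U$ let $\|g\|_U=\max_{x\in U}\max\{|g(x)|,\|Dg(x)\|\}$. We write

$$\Gamma(x)=\min_{y\in Y}G(x,y),\qquad Y_0(x)=\{y\in Y\mid G(x,y)=0\},\qquad M^a=\{x\in M\mid f(x)\le a\}.$$

Fix a $C^\infty$-function $\chi$ with values in $[0,1]$, equal to one on $\operatorname{cl}B_1$ and with support in $B_2$. Put $\chi_r(x)=\chi(x/r)$. For a $C^1$-function $g$ we have

$$g(0)=0,\ Dg(0)=0\quad\Longrightarrow\quad\|\chi_rg\|_U\to0\ \text{ as } r\to0.\tag{2}$$

### Fritz-John points and stationary points

**Definition 2.1.** A point $x\in M$ is a *Fritz-John point (FJ point)* of $P$ if

$$\mu_0Df(x)=\sum_{i\in I}\lambda_iDh_i(x)+\sum_{j=1}^q\mu_jD_xG(x,y^j)\tag{3}$$

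with $q\ge0$, $y^j\in Y_0(x)$ and numbers $\lambda_i\in\mathbb R$, $\mu_0,\dots,\mu_q\ge0$ which are not all zero. It is a *stationary point* if $\mu_0>0$ is possible. For $0<\rho<\infty$ it is a *$\rho$-point* if one can achieve $\sum_i|\lambda_i|+\sum_{j\ge1}\mu_j\le\rho\mu_0$. By an *$\infty$-point* we mean an FJ point.

A stationary point (FJ point) is *isolated* if some neighbourhood contains no other stationary point (FJ point).

### Stability

For two problems with the same $n$, $I$ and $Y$ let

$$\operatorname{norm}(P'-P,U)=\max\Big\{\|f'-f\|_U,\ \max_{i\in I}\|h_i'-h_i\|_U,\ \max_{y\in Y}\|G'(\cdot,y)-G(\cdot,y)\|_U\Big\}.$$

No derivatives with respect to $y$ are involved. To compare problems with different index sets we use $\operatorname{dist}_U(P',P)$. It is defined by the same formula, with the last term replaced by the Hausdorff distance between the two families of inequality constraints with respect to $\|\cdot\|_U$.

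For an integer $k\ge0$ let $P^k$ be the problem in the variables $(x,w)\in\mathbb R^n\times\mathbb R^k$ with objective function $f(x)+\|w\|^2$ and the constraints of $P$. Its stationary points are the points $(x,0)$ with $x$ stationary for $P$.

**Definition 2.2.** (i) A stationary point $\bar x$ of $P$ is *stable* if for every compact neighbourhood $U$ of $\bar x$ there is $\gamma>0$ such that each problem $P'$ with $\operatorname{norm}(P'-P,U)<\gamma$ has a stationary point in $U$.

(ii) The point $\bar x$ is *$k$-stable* if $(\bar x,0)$ is a stable stationary point of $P^k$.

(iii) Replacing stationary points by FJ points defines *FJ-stable* and *$k$-FJ-stable* points.

Thus $0$-stable means stable. The perturbations of $P^k$ may couple $x$ and $w$.

For the next definition put $M(s,r)=\{x\in M\mid s\le\|x-\bar x\|\le r\}$.

**Definition 2.3.** The problem $P$ has the *retraction property* at $\bar x\in M$ if for every $r>0$ there is $r'\in(0,r)$ such that, for all sufficiently small $\eta>0$ and all $s\in(0,r')$, there is a continuous map

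$$R:M(s,r')\to M^{f(\bar x)-\eta}\cap(\bar x+B_r)$$

with $R(x)=x$ whenever $f(x)\le f(\bar x)-\eta$.

### 2.1. Constraint qualification

EMFCQ holds at $\bar x\in M$ if the gradients $Dh_i(\bar x)$, $i\in I$, are linearly independent and some $\xi$ in their common kernel satisfies $D_xG(\bar x,y)\xi>0$ for all $y\in Y_0(\bar x)$. By [1, Lemma 2.4], EMFCQ fails if and only if there is a relation

$$\sum_{i\in I}\lambda_iDh_i(\bar x)+\sum_{j=1}^q\bar\mu_jD_xG(\bar x,y^j)=0\tag{4}$$

with $q\ge0$, $y^j\in Y_0(\bar x)$, $\bar\mu_j\ge0$ and coefficients which are not all zero.

### Some auxiliary results

**Lemma 2.4** (cf. [1, Proposition 3.3]). *Let $\rho\in(0,\infty]$ and $\operatorname{dist}_U(P_\nu,P)\to0$. If $x^\nu\in U$ is a $\rho$-point of $P_\nu$, then every cluster point of $(x^\nu)$ is a $\rho$-point of $P$. In particular, having no $\rho$-point in $U$ is an open property.*

**Proof.** By Carathéodory's theorem, $n+1$ indices suffice in (3), without a change of $\sum_{j\ge1}\mu_j$. Normalize the multipliers and replace each constraint of $P_\nu$ occurring in (3) by a nearest constraint of $P$. Then pass to the limit along a subsequence, using the compactness of $Y$. The limit point is feasible because every constraint of $P$ is a limit of constraints of $P_\nu$. □

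A *finite $\gamma$-approximation* of $P$ on $U$ is a problem with data $f'$, $H'$ and inequalities $g_y\ge0$, $y\in Y'$, such that

- $Y'\subset Y$ is finite, and the sets $W_{y'}=\{y\in Y\mid\|G(\cdot,y)-G(\cdot,y')\|_U<\gamma\}$, $y'\in Y'$, cover $Y$;
- $\|f'-f\|_U$, $\|h_i'-h_i\|_U$ and $\|g_y-G(\cdot,y)\|_U$ are all less than $\gamma$.

**Lemma 2.5.** (i) *For every finite $\gamma$-approximation there is a problem $\tilde P$ with index set $Y$ and $\operatorname{norm}(\tilde P-P,U)\le3\gamma$ which has the same stationary points and the same FJ points.*

(ii) *Let $\rho\in(0,\infty]$. If some $P'$ with $\operatorname{dist}_U(P',P)<\gamma$ has no $\rho$-point in $U$, then some finite $\gamma$-approximation has none either.*

**Proof.** (i) Delete from each $W_{y'}$ the other points of $Y'$. Take a continuous partition of unity $(\beta_{y'})$ subordinate to the resulting covering of $Y$, and put

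$$\tilde G(x,y)=\sum_{y'\in Y'}\beta_{y'}(y)g_{y'}(x)+\gamma\min\{1,\operatorname{dist}(y,Y')\}.$$

Then $\tilde G(\cdot,y)=g_y$ for $y\in Y'$. The other constraints hold strictly wherever these hold.

(ii) By Lemma 2.4 we may assume that $P'$ has finitely many inequalities. Let $\mathcal G_y$ be the nonempty set of those constraints $g$ of $P'$ with $\|g-G(\cdot,y)\|_U<\gamma$. Choose a finite set $Y'$ with the covering property such that each inequality of $P'$ belongs to some $\mathcal G_y$, $y\in Y'$. For $t>0$ use the logarithmic smoothing (cf. [7])

$$g_y=-t\log\sum_{g\in\mathcal G_y}\exp(-g/t).$$

As $t\to0$, it converges uniformly to $\min_{g\in\mathcal G_y}g$, and $Dg_y$ is a convex combination of the gradients $Dg$. So we obtain a finite $\gamma$-approximation for small $t$.

If $x^t\to x$, the weight at $x^t$ of any $g$ which is not minimal at $x$ tends to zero. Hence $\rho$-points of these approximations in $U$ would cluster at a $\rho$-point of $P'$. □

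Call a problem *regular* if $Y$ is finite, the data are of class $C^\infty$, and the following conditions hold. At every feasible point the gradients of the active constraints, equations included, are linearly independent. At every stationary point the multipliers of the active inequalities are positive, and the Hessian of the Lagrangian is nonsingular on the common kernel of the active gradients. A regular problem has finitely many stationary points in each compact set.

**Lemma 2.6** ([3, 9]). (i) *A problem with finite $Y$ and $C^\infty$-data can be made regular by adding an arbitrarily small linear function to $f$ and arbitrarily small constants to the constraints.*

(ii) *Let a regular problem have compact lower level sets, and let $a<b$ not be values of $f$ at stationary points. Then, up to homotopy, $M^b$ arises from $M^a$ by attaching one cell for each stationary point with value in $(a,b)$. The dimension of this cell is at most $n$ minus the number of active constraints.*

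**Remark 2.7.** Suppose that the gradients $Dh_i(\bar x)$ are linearly independent. Use the $h_i$ as the last $m$ local coordinates and restrict $f$ and $G$ to $\mathbb R^{n-m}\times\{0\}$. This reduction preserves EMFCQ and the properties in Definitions 2.2 and 2.3.

Indeed, a perturbation of the reduced problem extends trivially to the original one. Conversely, $C^1$-close equations define locally the graph of a $C^1$-small map. Substituting this map into the other data gives a small perturbation of the reduced problem, with corresponding stationary points and FJ points. The same holds for $P^k$. In this situation we may therefore assume $I=\emptyset$, with $n-m$ in place of $n$.

## 3. Results

In all proofs we assume $\bar x=0$ and $f(\bar x)=0$. The first proposition says that persistent existence automatically comes with a bound on the multipliers. The point need not be isolated.

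**Proposition 3.1.** *Let $\bar x$ be a stable stationary point of $P$ and $U$ a compact neighbourhood of $\bar x$. Then there are $\rho<\infty$ and $\gamma>0$ such that every problem $P'$ with $\operatorname{dist}_U(P',P)<\gamma$ has a $\rho$-point in $U$.*

**Proof.** Assume the contrary and let $\rho\ge1$. By Lemmas 2.4, 2.5 (ii) and 2.6 (i), there is a regular finite $(1/\rho)$-approximation without $\rho$-points in $U$. Let $F$ be its objective function.

We shall remove each of its finitely many stationary points in $U$ by a change which is supported in an arbitrarily small ball and has $C^1$-norm at most $C/\rho$. Here $C$ depends only on $n$ and $\|f\|_U$. As $\rho\to\infty$, Lemma 2.5 (i) then contradicts stability.

Let $x^0$ be such a point, say with $F(x^0)=0$. Let $c_1,\dots,c_p$ be the active constraints, equations included, and write $DF(x^0)=\sum_l\mu_lDc_l(x^0)$. Since $p\le n$, we may assume $|\mu_1|>\rho/n$. By regularity and the implicit function theorem, every sufficiently small closed ball $V$ about $x^0$ has the following properties.

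(a) On $V$ the gradients $Dc_l$ are independent and the remaining constraints are inactive. The point $x^0$ is the only stationary point in $V$.

(b) If $x\in V$ and $DF(x)$ is a linear combination of the $Dc_l(x)$, then the coefficients belonging to inequalities are positive.

(c) For small $|t|$ there is exactly one point $x(t)\in V$ at which $c_1=t$, $c_2=\dots=c_p=0$, and $DF$ is a linear combination of the $Dc_l$. It depends smoothly on $t$.

The function $t\mapsto F(x(t))$ has derivative $\mu_1$ at zero. Let $\zeta$ be its local inverse. Fix a smooth function $\beta$ with support in $(-1,1)$ such that $\beta(0)=1$ and $0\le\beta<1$ elsewhere. For small $\eta>0$ put $\vartheta(a)=\beta(a/\eta)\zeta(a)$, extended by zero. Let $\phi$ be a cutoff function with support in the interior of $V$ and equal to one near $x^0$. Replace $c_1$ by

$$c_1-\phi\cdot(\vartheta\circ F).$$

We have $|\vartheta|=O(\eta)$, and $|\vartheta'|$ is bounded by an absolute constant times $1/|\mu_1|$. So the change has the required size for small $\eta$.

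Suppose that, along a sequence $\eta\to0$, the new problem has stationary points $x^\eta\in V$ with multipliers $\tilde\mu_l$. By (a) we have $|F(x^\eta)|<\eta$. At $x^\eta$,

$$(1+\tilde\mu_1\phi\,\vartheta')\,DF=\sum_l\tilde\mu_lDc_l-\tilde\mu_1\vartheta\,D\phi.\tag{5}$$

Normalize the nonzero vector $(1+\tilde\mu_1\phi\vartheta',\tilde\mu)$ and pass to a limit. At a cluster point $x^*$ of $(x^\eta)$ we obtain a nontrivial relation $\nu_0DF=\sum_l\nu_lDc_l$, where $\nu_l=0$ for the inequalities which are inactive at $x^*$. By (a), $\nu_0\ne0$. By (b), all $c_l$ vanish at $x^*$, and (c) gives $x^*=x^0$.

Consequently $\phi=1$ near $x^\eta$ for small $\eta$. The factor on the left of (5) is then nonzero, for otherwise (a) would give $\tilde\mu=0$ and the factor would be one. By (b), all $p$ constraints of the new problem are active at $x^\eta$. Hence $x^\eta=x(t)$ with $t=\vartheta(F(x^\eta))$.

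On the other hand, $t=\zeta(F(x^\eta))$. The choice of $\beta$ yields $F(x^\eta)=0$ and $x^\eta=x^0$. Comparing the coefficients of $Dc_1$ in (5), we get $(1+\tilde\mu_1/\mu_1)\mu_1=\tilde\mu_1$. This means $\mu_1=0$, a contradiction. □

Now let $I=\emptyset$ and consider a convex combination

$$\psi=\sum_{j=1}^q\bar\mu_jG(\cdot,y^j),\qquad\bar\mu_j>0,\quad\sum_j\bar\mu_j=1.\tag{6}$$

Let $P_\psi$ be the problem $P$ with the redundant inequality $\psi\ge0$ appended. The next proposition shows that $q-1$ auxiliary variables can imitate this inequality together with its perturbations.

**Proposition 3.2.** *Let $I=\emptyset$ and $k\ge q-1$, and let $U\subset\mathbb R^n$ and $W\subset\mathbb R^k$ be compact. For every $\gamma>0$ there is $\gamma'>0$ with the following property. For each $P'$ with $\operatorname{dist}_U(P',P_\psi)<\gamma'$ there is a problem $P''$ with $\operatorname{dist}_{U\times W}(P'',P^k)<\gamma$ such that, for all $\rho\in(0,\infty]$, every $\rho$-point $(x,w)\in U\times W$ of $P''$ projects to a $\rho$-point $x$ of $P'$.*

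**Proof.** Choose a linear map $(\ell_1,\dots,\ell_q)$ from $\mathbb R^k$ onto $\{u\in\mathbb R^q\mid\sum_j\bar\mu_ju_j=0\}$. For $\varepsilon>0$ let $\omega(w)=\max\{\|w\|-\varepsilon,0\}^2$. This is a convex $C^1$-function.

The inequalities of $P'$ form the union of two compact families. The family $\mathcal G$ consists of those at distance at most $\gamma'$ from some $G(\cdot,y)$, and $\mathcal C$ consists of those at distance at most $\gamma'$ from $\psi$. Choose $g_j\in\mathcal G$ with $\|g_j-G(\cdot,y^j)\|_U<\gamma'$. Put $\tilde\psi=\sum_j\bar\mu_jg_j$ and $b_c=\tilde\psi-c$ for $c\in\mathcal C$. Then $\|b_c\|_U\le2\gamma'$.

Let $P''$ have the objective function $f'(x)+\omega(w)$, the inequalities in $\mathcal G$, and the inequalities

$$g_j(x)-b_c(x)-\varepsilon\ell_j(w)\ge0,\qquad j=1,\dots,q,\quad c\in\mathcal C.\tag{7}$$

Its distance from $P^k$ is at most $3\gamma'+O(\varepsilon)$. We first take $\varepsilon$ small, and then $\gamma'$ small compared with $\varepsilon^2$.

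Let $(x,w)\in U\times W$ be a $\rho$-point of $P''$, with multipliers $\mu_{jc}$ for (7). Averaging (7) with the weights $\bar\mu_j$ gives $c(x)\ge0$. So $x$ is feasible for $P'$, and $b=\max_cb_c(x)$ satisfies $b\le\tilde\psi(x)$. For this $x$, (7) describes the polyhedron

$$Q=\{w'\in\mathbb R^k\mid\varepsilon\ell_j(w')\le g_j(x)-b,\ j=1,\dots,q\}.$$

If $b\le0$, then $0\in Q$. If $b>0$, the system $\varepsilon\ell_j(w')=b\,g_j(x)/\tilde\psi(x)-b$ is solvable and its solutions belong to $Q$. Since $0\le g_j(x)/\tilde\psi(x)\le1/\bar\mu_j$, one of them has norm $O(\gamma'/\varepsilon)$, which is less than $\varepsilon$. In both cases $\min_Q\omega=0$.

With $m_j=\sum_c\mu_{jc}$, the $w$-part of (3) reads

$$\mu_0D\omega(w)+\varepsilon\sum_jm_j\ell_j=0.$$

If $\mu_0>0$, convexity shows that $w$ minimizes $\omega$ on $Q$, so that $D\omega(w)=0$. In any case $\sum_jm_j\ell_j=0$. Hence $m_j=t\bar\mu_j$ with some $t\ge0$.

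If $t>0$, then for each $j$ one of the inequalities (7) is active. This implies $\tilde\psi(x)=b$, and $c(x)=0$ for every $c$ with $t_c:=\sum_j\mu_{jc}>0$. Finally, $\sum_ct_c=t$ and

$$\sum_{j,c}\mu_{jc}(Dg_j-Db_c)=tD\tilde\psi-\sum_ct_cDb_c=\sum_ct_cDc.$$

So the $x$-part of (3) is a relation (3) for $P'$, with the same $\mu_0$ and the same sum of the other multipliers. □

We can now prove the first main result.

**Theorem 3.3.** *Let $k\ge0$, and let $\bar x$ be an isolated stationary point of $P$ which is $k$-stable.*

(i) *There is no relation* (4) *with $q\le k+1$. In particular, the gradients $Dh_i(\bar x)$, $i\in I$, are linearly independent.*

(ii) *If $k\ge n-m-1$, then EMFCQ holds at $\bar x$.*

**Proof.** (i) Suppose that such a relation exists. There are two cases.

*Case 1.* The gradients $Dh_i(0)$ are linearly dependent.

Replacing $P$ by $P^k$, we may assume $k=0$. After an invertible linear recombination of the equations we have $Dh_m(0)=0$. Let $U$ be a compact neighbourhood of $0$ containing no other stationary point, and take $\rho,\gamma$ from Proposition 3.1. By (2), $\|\chi_rh_m\|_U<\gamma/2$ for some $r>0$.

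By Lemmas 2.4 and 2.6 (i), there is a regular problem $P'$ with $\operatorname{dist}_U(P',P)<\gamma/2$ and $\|\chi_rh_m'\|_U<\gamma/2$, all of whose $\rho$-points in $U$ lie in $B_r$. Adding a small multiple of $h_m'$ to $f'$, we can also achieve $\lambda_m\ne0$ at its finitely many stationary points in $U$.

For $\kappa\in(0,1)$ multiply $h_m'$ by the positive function $1-(1-\kappa)\chi_r$. The distance from $P$ remains less than $\gamma$, and the stationary points do not change. Their multipliers are unique. The multiplier $\lambda_m$ is divided by a number in $(0,1]$ which equals $\kappa$ on $B_r$, and the others are unchanged. For small $\kappa$ no $\rho$-point is left in $U$, a contradiction.

*Case 2.* The gradients $Dh_i(0)$ are linearly independent.

By Remark 2.7 let $I=\emptyset$. Relation (4) provides a function (6) with $y^j\in Y_0(0)$, $D\psi(0)=0$ and $q\le k+1$. Let $U$ be a compact neighbourhood of $0$ containing no other stationary point, and let $W$ be the closed unit ball of $\mathbb R^k$. Take $\rho,\gamma$ from Proposition 3.1, applied to $P^k$ and $U\times W$, and then $\gamma'$ from Proposition 3.2. Choose $r$ with $\|\chi_r\psi\|_U<\gamma'$.

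For $t\ge0$ let $P_t$ be $P$ with the additional inequality

$$(1-\chi_r)\psi-t\ge0.$$

For small $t>0$, the two propositions show that $P_t$ has a $\rho$-point in $U$. By feasibility it lies outside $B_r$. Letting $t\to0$, we obtain a $\rho$-point $x\in U\setminus\{0\}$ of $P_0$.

If the additional inequality is active at $x$, then $\chi_r(x)=1$ or $\psi(x)=0$. In the first case $D\chi_r(x)=0$, so the gradient of this inequality vanishes. In the second case all $y^j$ are active at $x$, and the gradient equals $(1-\chi_r(x))\sum_j\bar\mu_jD_xG(x,y^j)$. Thus $x$ is always a stationary point of $P$, contrary to the choice of $U$.

(ii) By (i) and Remark 2.7 we may assume $I=\emptyset$ and $k\ge n-1$. Suppose that EMFCQ fails and take a relation (4) with $q$ minimal. Its coefficients are positive and its gradients are affinely independent, so $q\le n+1$. By (i), $q=n+1$.

Hence $0$ is an interior point of the convex hull of these gradients. It follows that $\Gamma\le0$ near the origin. For $t>0$ the inequalities $G-t\ge0$ have no solution there, which contradicts $k$-stability. □

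**Corollary 3.4.** *Let $\bar x$ be an isolated and stable stationary point of $P$. If the set $\{D_xG(\bar x,y)\mid y\in Y_0(\bar x)\}$ is convex, then EMFCQ holds at $\bar x$. This applies in particular if $Y$ is convex and $G$ is affine in $y$.*

**Proof.** By convexity, a relation (4) can be written with $q\le1$. Apply Theorem 3.3 (i) with $k=0$. □

In general the auxiliary variables are indispensable, and Theorem 3.3 gives their exact number.

**Theorem 3.5.** *Let $n-m\ge2$. There is a problem with polynomial data, $n$ variables and $m$ equations which has an isolated stationary point that violates EMFCQ and is $k$-stable for all $k\le n-m-2$.*

**Proof.** By Remark 2.7 it suffices to treat $m=0$. Write $x=(u,v)\in\mathbb R^{n-1}\times\mathbb R$. Take linear forms $\ell_1,\dots,\ell_n$ on $\mathbb R^{n-1}$ with sum zero, any $n-1$ of which are independent. Consider the problem

$$\text{minimize }\ v^6-\|u\|^2\quad\text{subject to}\quad g_j=\ell_j(u)+v^2\ge0,\quad j=1,\dots,n.$$

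There are $c,C>0$ such that $\|u\|\le Cv^2$ on $M$, and such that all $g_j$ are positive if $\|u\|<cv^2$. In particular, the lower level sets are compact. The origin is stationary, and it is the only feasible point violating EMFCQ.

The vector $(2u,v)$ is orthogonal to all active gradients. Hence $3v^6=2\|u\|^2$ at each stationary point. At a nonzero stationary point some constraint is active, so that $v^2\ge2c^2/3$ and $f=-v^6/2$. Thus the origin is isolated, and the values at the other stationary points are bounded away from zero.

Let $k\le n-2$ and $F=f+\|w\|^2$. Suppose that arbitrarily small perturbations of $P^k$ have no stationary point in a closed ball $U$ about the origin. After shrinking $U$ and cutting off, we may assume that these perturbations are globally $C^1$-small and have support in a fixed compact set.

The independence of the $\ell_j$ gives a number $\rho<\infty$ with the following property: for all small perturbations, every stationary point in $U$ with at most $n-1$ active constraints is a $\rho$-point.

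Fix a small $v_0>0$. The FJ points of $P^k$ with $|F|\le3v_0^6$ are the points $(0,w)$ with $\|w\|^2\le3v_0^6$, and these lie in the interior of $U$. The disc

$$E=\{(u,v_0,0)\mid\|u\|\le cv_0^2/2\}$$

satisfies all constraints strictly. Moreover, $F\le v_0^6$ on $E$ and $F<-3v_0^6$ on its boundary sphere $\partial E$.

Take one of the perturbations, sufficiently small, then smooth it and apply Lemma 2.6 (i). By Lemma 2.4, we obtain a regular problem with compact lower level sets $\tilde M^a$ and a number $a\in(2v_0^6,3v_0^6)$ such that

- $\pm a$ are not values at stationary points;
- all stationary points with values in $(-a,a)$ lie in $U$ and are not $\rho$-points;
- $E\subset\tilde M^a$ and $\partial E\subset\tilde M^{-a}\subset\{u\ne0\}$.

All $n$ constraints are active at each of these stationary points. By Lemma 2.6 (ii), only cells of dimension at most $k\le n-2$ are attached between the levels $-a$ and $a$. Hence the map $\tilde H_{n-2}(\tilde M^{-a})\to\tilde H_{n-2}(\tilde M^a)$ in reduced homology is injective. But $\partial E$ bounds in $\tilde M^a$ and does not bound in $\{u\ne0\}$. This is a contradiction. □

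An example with infinite $Y$ is obtained by adding an interval of indices on which $G=1$. The point in Theorem 3.5 is a saddle point. For local minimizers of analytic problems the phenomenon does not occur.

**Theorem 3.6.** *Let $f$ and $H$ be real analytic near $\bar x$, let $G$ be real analytic near $\{\bar x\}\times Y$, and let the compact set $Y$ be subanalytic. Suppose that $\bar x$ is a local minimizer and an isolated stationary point of $P$. Then $\bar x$ is stable if and only if EMFCQ holds at $\bar x$.*

**Proof.** Under either condition the equality gradients are independent, see Theorem 3.3 (i). Since the reduction in Remark 2.7 is analytic, we may assume $I=\emptyset$. Let $U=\operatorname{cl}B_\delta$, with $\delta<1$ small, contain no stationary point other than $0$.

The sufficiency of EMFCQ is classical (cf. [13]), and we recall the argument. Local minimizers near $0$ satisfy EMFCQ and are therefore stationary. Hence $0$ is a strict minimizer. It is also the limit of the points $t\xi$, $t>0$, at which $\Gamma>0$. So the minimizers over $U$ of the perturbed problems exist and tend to $0$. They are FJ points. If $\mu_0=0$ occurred along a sequence of them, passing to the limit would give a relation (4).

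Now let $0$ be stable and suppose that EMFCQ fails. Choose $\psi$ as in (6) with $\psi(0)=0$ and $D\psi(0)=0$. Take $\rho,\gamma$ from Proposition 3.1, and put $f_\varepsilon(x)=f(x)+\varepsilon\|x\|$.

We claim that for small $\varepsilon>0$ the data $(f_\varepsilon,G)$ have no $\rho$-point in $U\setminus\{0\}$. Otherwise such points tend to $0$ along a sequence $\varepsilon\to0$, by Lemma 2.4 applied away from the origin. The set of all $x\in U\setminus\{0\}$ which are $\rho$-points for some $\varepsilon\in(0,1]$ is subanalytic, since all quantified variables range over bounded subanalytic sets. By the curve selection and monotonicity theorems [2], it contains a $C^1$-curve $x(t)$, $0<t<t_0$, with $x(t)\to0$ as $t\to0$ and $\frac{d}{dt}\|x(t)\|>0$.

If $y\in Y_0(x(t))$, the function $G(x(\cdot),y)$ has a minimum at $t$. Hence $D_xG(x(t),y)\dot x(t)=0$. Multiplying (3) by $\dot x(t)$ gives

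$$\tfrac{d}{dt}f(x(t))=-\varepsilon(t)\,\tfrac{d}{dt}\|x(t)\|<0.$$

This is impossible for a feasible curve starting at a local minimizer, and the claim follows.

Fix such an $\varepsilon<\gamma/2$ and consider the data $(f_\varepsilon,G-t)$ for small $t>0$. A ball about the origin is infeasible. Inside this ball we smooth $\|x\|$, keeping the norm of its gradient at most one. Proposition 3.1 now provides $\rho$-points $x^t\ne0$ in $U$. By the claim, $x^t\to0$ as $t\to0$.

Feasibility gives $t\le\psi(x^t)=o(\|x^t\|)$. Uniformly over the indices $y$ which are active at $x^t$, we therefore have

$$D_xG(x^t,y)x^t=t-G(0,y)+o(\|x^t\|)\le o(\|x^t\|).$$

Since $x^t\in M$, we have $f(x^t)\ge0$, while $Df(x^t)x^t=f(x^t)+o(\|x^t\|)$. Multiplying (3), with $\mu_0=1$, by $x^t$ yields $\varepsilon\|x^t\|\le o(\|x^t\|)$. This is a contradiction. □

**Example 3.7.** Theorems 3.3 and 3.6 become false if only $C^2$-small perturbations are allowed. Minimize $x_1^2+x_2^2$ subject to $h(x)=x_1x_2=0$, with $G=1$. The origin is the only stationary point, EMFCQ fails there, and $n-m-1=0$.

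Every $C^2$-close problem $(\tilde f,\tilde h,\tilde G)$ has a local minimizer near the origin. If $D\tilde h\ne0$ there, it is stationary. Otherwise it is a nondegenerate saddle point of $\tilde h$. Then two transversal feasible curves pass through it, so $D\tilde f$ vanishes and the point is again stationary.

Our second main result determines what persists when EMFCQ fails.

**Theorem 3.8.** *Let $\bar x$ be an isolated FJ point of $P$. Assume that the gradients $Dh_i(\bar x)$, $i\in I$, are linearly independent and that EMFCQ fails at $\bar x$. Then the following statements are equivalent.*

(i) *$\bar x$ is $k$-FJ-stable for every $k\ge0$.*

(ii) *$\bar x$ is $k$-FJ-stable for $k=2(n-m)+1$.*

(iii) *$P$ does not have the retraction property at $\bar x$.*

**Proof.** By Remark 2.7 let $I=\emptyset$. Call a direction *admissible* at a feasible point if the objective function has negative derivative and every active constraint has positive derivative in this direction. By separation, such a direction exists exactly at the feasible points which are not FJ points. The admissible directions at a point form a convex set, and each of them remains admissible at nearby feasible points.

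Take $\delta\in(0,1)$ so that $0$ is the only FJ point in $\operatorname{cl}B_\delta$. A partition of unity gives a smooth vector field $X$ on $\mathbb R^n\setminus\{0\}$, with $\|X\|\le1$, which is admissible at all other feasible points of this ball. By compactness, for each $s>0$ there is $\theta(s)>0$ such that

$$Df(x)X(x)\le-\theta(s),\qquad D_xG(x,y)X(x)\ge\theta(s)\ \text{ if } G(x,y)\le\theta(s),\tag{8}$$

whenever $s\le\|x\|\le\delta$ and $\Gamma(x)\ge-\theta(s)$. In particular, along trajectories of $X$ in this shell, $\Gamma$ increases at rate at least $\theta(s)$ as long as $|\Gamma|<\theta(s)$.

Clearly (i) implies (ii). We prove the other two implications by contraposition.

*Part 1.* (iii) implies (i).

Suppose that $0$ is not $k$-FJ-stable. After decreasing $\delta$, there are problems $P_\nu$ without FJ points in $U=\operatorname{cl}B_\delta\times\operatorname{cl}B_\delta\subset\mathbb R^n\times\mathbb R^k$ such that $\varepsilon_\nu=\operatorname{norm}(P_\nu-P^k,U)\to0$. Let $0<r<\delta/2$. We verify Definition 2.3 with $2r$ in place of $r$.

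Choose $a>0$ with $3a<\min\{r\theta(r),\delta^2\}$, and $r'<r/2$ with $|f|<a$ on $\operatorname{cl}B_{r'}$. Let $\eta\in(0,a)$ and $s\in(0,r')$. Choose $s'<s/2$ with $|f|<\eta/2$ on $\operatorname{cl}B_{s'}$. From now on $\nu$ is large.

By (8), the field $(X,0)$ is admissible for $P_\nu$ where $\|x\|\ge s'/2$. Since $P_\nu$ has no FJ point in $U$, there is a smooth field $X_\nu$ which is admissible at all feasible points of $P_\nu$ in $U$ and equals $(X,0)$ where $\|x\|\ge s'$.

For $x\in M(s,r')$ let $(x(t),w(t))$ be the trajectory of $X_\nu$ starting at $(x,0)$. Up to time $s/2$ it follows $X$. At that time $\Gamma$ exceeds a positive constant independent of $x$ and $\nu$. Hence the trajectory is feasible for $P_\nu$ from then on, as long as it stays in $U$. Throughout we have

$$\Gamma(x(t))\ge-\varepsilon_\nu,\qquad f(x(t))+\|w(t)\|^2\le a+2\varepsilon_\nu.$$

Let $T(x)$ be the first time at which $f(x(t))\le-\eta$. Up to this time $\|w(t)\|^2<3a<\delta^2$. Also $\|x(t)\|<2r$, because crossing the shell $r\le\|x\|\le2r$ lowers $f$ by more than $3a$. The time $T(x)$ is finite, since the objective function of $P_\nu$ decreases at a uniform rate on the feasible part of $U$.

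Wherever $f\le-\eta/2$, the trajectory follows $X$ and $f$ has negative derivative. So $T$ is continuous, and so is the map $R(x)=x(T(x))$. This map fixes the points with $f\le-\eta$.

It remains to see that $R(x)\in M$. If $f(x)\le-\eta/2$, the trajectory follows $X$ from the start and stays in $M$. Otherwise it follows $X$ while $f$ falls from $-\eta/2$ to $-\eta$. This takes a time bounded below independently of $x$ and $\nu$, during which $\Gamma$ becomes nonnegative. Thus the retraction property holds.

*Part 2.* (ii) implies (iii).

Assume the retraction property. Choose $\psi$ as in (6) with $\psi(0)=0$, $D\psi(0)=0$ and $q\le n+1$. Write the variables of $P^{n+1}$ as $(x,z,\sigma)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, and let

$$U=\operatorname{cl}B_\delta\times\operatorname{cl}B_\delta\times[-\delta,\delta].$$

We construct problems without FJ points in $U$ whose distance from $(P^{n+1})_\psi$ is arbitrarily small. Proposition 3.2, with $k=n$ and $\rho=\infty$, and Lemma 2.5 then show that $0$ is not $(2n+1)$-FJ-stable.

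The idea is to let $\sigma$ act as a time along which the objective function slowly decreases. A descending point is stopped before it reaches the origin. Its position is recorded in $z$, and it is carried to $R(z)$, from where it can descend further.

*Choice of parameters.* Let $L\ge1$ bound $\|Df\|$ and $\|D_xG\|$ on $\operatorname{cl}B_{2\delta}\times Y$, and let $K>10+|f|+|G|$ on this set. Fix a smooth function $\alpha$ with $\alpha=0$ on $(-\infty,1]$, $\alpha=1$ on $[2,\infty)$ and $0\le\alpha'\le2$. Put $\beta(t)=K\max\{t,0\}^2$. For $\varepsilon\in(0,\delta/2)$ define

$$b(x)=(2+\delta/\varepsilon)(1-\chi_{\varepsilon/2}(x)),\qquad\tau=\sigma/\varepsilon-b(x),\qquad N=1+\max\|Db\|.$$

With $\theta_0=\theta(\varepsilon/2)$, take any $r\in(0,\varepsilon/20)$ such that

$$12LNr<\theta_0,\qquad4N\sqrt{Kr}<\theta_0.\tag{9}$$

Let $r'$ be given by Definition 2.3. Choose $\eta\in(0,r)$ small enough for that definition and such that

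$$\varphi=f+\eta-2\eta\chi_{r'/2}$$

satisfies $D\varphi\,X<0$ on $(M\cap\operatorname{cl}B_\delta)\setminus\{0\}$. This is possible by (8). Choose $s\in(0,r'/4)$ with $|f|<\eta/2$ on $\operatorname{cl}B_{2s}$. Then $\varphi<0$ on this ball. Next choose $\theta_1\in(0,r)$ such that

$$Df\,X<0,\qquad D\varphi\,X<0,\qquad D_xG(x,y)X>0\ \text{ if } G(x,y)\le0,\tag{10}$$

at all $x$ with $s\le\|x\|\le\delta$ and $\Gamma(x)\ge-\theta_1$.

Let $R$ be the map from Definition 2.3 and $A=\{x\in M(s,\delta)\mid\varphi(x)\le0\}$. On $A\setminus B_{r'}$ we have $f\le-\eta$. So $R$, continued by the identity, maps $A$ continuously into the open set

$$O=\{x\mid\Gamma(x)>-\theta_1,\ f(x)<-\eta/2\}.$$

Extend $R(x)-x$ by Tietze's theorem and smooth it. This gives a smooth map $v:\mathbb R^n\to\mathbb R^n$ with support in $B_r$ such that $\|v\|\le2r$ and $x+v(x)\in O$ for $x\in A$. By compactness there is $\theta_2\in(0,\min\{\theta_1,s^2\})$ such that

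$$s\le\|p\|\le\delta,\ \ \Gamma(p)\ge-\theta_2,\ \ \varphi(p)\le\theta_2,\ \ \|p-z\|^2\le\theta_2\quad\Longrightarrow\quad p+v(z)\in O.\tag{11}$$

*The new problem.* Define

$$\begin{aligned}
p&=x-\alpha(\tau)\chi_{\varepsilon/4}(x)v(z),\\
a(\tau)&=\theta_2+\beta(-\tau)+\beta(\tau-3),\\
S(\tau)&=(\theta_1+2Lr)\alpha(\tau+1)-2Lr\,\alpha(\tau-1).
\end{aligned}$$

Note that $0\le S\le3Lr$ and $|S'|\le6Lr$. With $\omega(\cdot)=\max\{\|\cdot\|-4\varepsilon,0\}^2$, we minimize

$$F=f(x)+\omega(z)+\omega(\sigma)-5Lr\sigma/\varepsilon$$

subject to

$$\begin{aligned}
c_0&=S(\tau)+G(x,y)\ge0,\qquad y\in Y,\\
c_1&=a(\tau)-\|p-z\|^2\ge0,\\
c_2&=a(\tau)+G(p,y)\ge0,\qquad y\in Y,\\
c_3&=a(\tau)-\varphi(p)\ge0,\\
c_4&=\theta_2\exp(\tau-3)+\beta(\tau-3)+\|p\|^2-4s^2\ge0,\\
c_5&=\beta(3-\tau)-f(x)-\eta/2\ge0.
\end{aligned}$$

At points of $U$ with $\|x\|\ge\varepsilon$ we have $\tau\le-2$, so $c_1,\dots,c_5$ are positive there. Where the inequalities $c_0\ge0$ hold, $\psi+3Lr\ge0$. Therefore the FJ points in $U$ do not change if, for $l=1,\dots,5$, we replace $c_l$ by

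$$(1-\chi_\varepsilon(x))(\psi(x)+3Lr)+\kappa c_l,\qquad\kappa>0.$$

By (2), the resulting problem is arbitrarily close to $(P^{n+1})_\psi$ if first $\varepsilon$, then $r$, and finally $\kappa$ are chosen small.

It remains to find an admissible direction $(\dot x,\dot z,\dot\sigma)$ for $F,c_0,\dots,c_5$ at each feasible point of $U$. We shall use that for $\|x\|\le\varepsilon$ the convexity of $\omega$ gives $D\omega(z)(x-z)\le0$.

*Case 1.* $\|x\|\ge\varepsilon/2$.

Near the point we have $p=x$ and $\varphi=f+\eta$. The constraint $c_4$ is inactive. Since $\Gamma(x)\ge-3Lr$, (8) applies with $\theta_0$. If $\sigma\le-\varepsilon$, then $\tau\le-1$, only constraints $c_0$ can be active, and $(X,0,0)$ is admissible.

Let $\sigma>-\varepsilon$. Take $\dot x=X$ and $\dot\sigma=-\varepsilon N$, so that $-2N\le\dot\tau\le0$. If $c_1$ is inactive, take $\dot z=0$. If it is active, then $\|x\|<\varepsilon$ and $x\ne z$. In that case take for $\dot z$ a large positive multiple of $x-z$, which makes $\dot c_1>0$.

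By (9), $\dot F\le-\theta_0+5LNr<0$, and $\dot c_0\ge\theta_0-12LNr>0$ for the active indices. Clearly $\dot c_5\ge\theta_0$.

If $c_2$ or $c_3$ is active, its derivative is at least $\theta_0+a'(\tau)\dot\tau$. For $\tau\le3$ the last term is nonnegative. For $\tau>3$, the constraints $c_0$ and $c_5$ give $\Gamma(x)\ge-\theta_1$ and $\varphi(x)\le\eta/2$. Activity then implies $a(\tau)\le r$, and hence $a'(\tau)\le2\sqrt{Kr}$. So the derivative is positive by (9).

*Case 2.* $\|x\|<\varepsilon/2$. Near the point we have $\tau=\sigma/\varepsilon$.

*Subcase 2.1.* $\tau<0$.

Here $p=x$ and $S=0$. Thus $x\in M$, the constraints $c_2$ and $c_5$ are inactive, and $c_4$ gives $\|x\|\ge s$. Take $\dot x=X$.

If $c_4$ is inactive, take $\dot\tau=0$. If it is active, then $\|x\|<2s$, so $c_3$ is inactive, and we take $\dot\tau>0$ so large that $\dot c_4>0$. Finally, let $\dot z$ be a large positive multiple of $x-z$, which takes care of $c_1$. Neither the $z$-terms nor the $\sigma$-terms of $F$ increase. By (10) the direction is admissible.

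*Subcase 2.2.* $0\le\tau\le3$.

Here $a=\theta_2$ and $a'=0$. The hypotheses of (11) hold, and $\|z\|<\varepsilon$. If $\|z\|<r$, then $\|x\|<4r<\varepsilon/4$. Otherwise $v$ vanishes near $z$. So we may use $(p,z,\tau)$ as local coordinates, with

$$x=p+\alpha(\tau)v(z).$$

The constraint $c_5$ is inactive, by the choice of $K$ for $\tau\le2$ and by (11) for $\tau\ge2$. The constraints $c_0$ are inactive for $1\le\tau\le2$, since $\Gamma(x)\ge-\theta_2-2Lr$, and for $\tau\ge2$ by (11). For $\tau<1$ we have $x=p$ and $S'\ge0$.

With small $t>0$ take

$$\dot\tau=1,\qquad\dot p=tX(p),\qquad\dot z=t\,(X(p)+p-z).$$

By (10), the active constraints among $c_0,c_2,c_3$ have positive derivatives. If $c_1$ is active, then $\dot c_1=2t\theta_2>0$. Furthermore,

$$\dot c_4=\theta_2\exp(\tau-3)+O(t)>0,\qquad\dot F\le4Lr-5Lr+O(t)<0.$$

*Subcase 2.3.* $\tau>3$.

The constraints $c_0$ and $c_5$ now read $G(x,y)\ge-\theta_1$ and $f(x)\le-\eta/2$. In particular $\|x\|>2s$. Take $\dot x=X$ and $\dot z=0$. By (10), $f$ has negative derivative and the active constraints among $c_0,c_5$ have positive derivatives.

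If $\tau\ge4$, then $c_1,\dots,c_4$ are inactive, and we take $\dot\tau=0$. If $\tau<4$, their partial derivatives with respect to $\tau$ are positive, while that of $F$ is negative. Then any sufficiently large $\dot\tau$ gives an admissible direction.

Hence the new problem has no FJ point in $U$, and the theorem is proved. □

**Example 3.9.** Minimize $-x_1$ subject to $x_2^2-x_1^3\ge0$. The origin is an isolated FJ point which is neither stationary nor a local minimizer. For small $r'$ the sets $M(s,r')$ are connected. For small $\eta$ they meet both parts into which the line $x_2=0$ separates $M^{-\eta}$. So the retraction property fails, and the origin is $k$-FJ-stable for all $k$.

Next minimize $x_1-x_2$ subject to $x_1x_2\ge0$. Again two components of the lower level sets merge at the origin. This time the inequality $x_1x_2\ge t$, $t>0$, leaves no FJ point at all. Thus, without EMFCQ, a change in the topology of the lower level sets does not ensure persistence.
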